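# A short proof of tightness for the scalable copositive bound in two-stage stochastic standard quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze, Gabl, Maggioni and Pflug bounded the scenario problem of two-stage stochastic standard quadratic optimization from below by a conic problem with one completely positive block per scenario. They showed that the bound is tight if there are no linear second-stage costs and each coupling matrix has identical columns. We give a short, self-contained proof of this theorem. Summing the second-stage coordinates turns all blocks into the same matrix, and one elementary inequality then finishes the argument. No convex-hull theorem or analysis of extreme points is needed. Under the same hypotheses, the proof shows that the doubly nonnegative bound is already tight for at most three first-stage variables and at most four second-stage variables per scenario. For general data we estimate the gap, and an example shows that neither hypothesis can simply be omitted.

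**Keywords:** Stochastic optimization; Standard quadratic problem; Non-convex optimization; Copositive optimization

## 1. Background and motivation

For a symmetric matrix $C$ of order $n$, the *standard quadratic optimization problem* (StQP) asks for

$$
\mu(C):=\min\{u^\top Cu: u\in\Delta^n\},\qquad \Delta^n:=\{u\in\mathbb R^n_+: e^\top u=1\}. \tag{1}
$$

In the two-stage version of Bomze, Gabl, Maggioni & Pflug (2022), some coordinates are chosen before the data are fully known. The others are chosen once one of $S$ scenarios has been revealed. The completely positive reformulation of Burer (2009) applies to this problem, but its number of variables is quadratic in $S$. Bomze et al. (2022) therefore introduced a relaxation whose size is linear in $S$. Their main exactness result, Theorem 5 of that paper, gives conditions under which this relaxation has no gap. Our purpose is to prove that theorem, in full, by a simpler argument.

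Section 2 collects two elementary facts and discusses earlier work. Section 3 contains the theorem and its proof. Section 4 gives consequences and an example, none of which is needed for the proof. Section 5 concludes.

### Notation

The symbols $e$ and $o$ denote the all-ones and zero vectors, and $E$, $O$, $I$ the all-ones, zero and identity matrices, with sizes given by the context. We put $A\bullet B:=\operatorname{trace}(A^\top B)$ and $[1:S]:=\{1,\dots,S\}$. The optimal value of a problem is written $\operatorname{val}(\cdot)$.

The cone $\mathcal{CPP}_n$ of *completely positive* matrices consists of the finite sums $\sum_i v_iv_i^\top$ with $v_i\in\mathbb R^n_+$. It is contained in the cone $\mathcal{DNN}_n$ of *doubly nonnegative* matrices, those which are positive-semidefinite and entrywise nonnegative.

## 2. Copositive bounds: basic facts

We use two standard observations. First, for symmetric $C$,

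$$
C\bullet W\ \ge\ \mu(C)\,(E\bullet W)\qquad\text{for all } W\in\mathcal{CPP}_n. \tag{2}
$$

Indeed, scaling in (1) gives $v^\top Cv\ge\mu(C)(e^\top v)^2$ for every $v\ge o$, and we sum this over the terms of $W=\sum_i v_iv_i^\top$. Second,

$$
M \text{ positive-semidefinite and } h^\top Mh=0\quad\Longrightarrow\quad Mh=o, \tag{3}
$$

because $M=\sum_i v_iv_i^\top$ gives $h^\top Mh=\sum_i(v_i^\top h)^2$. Inequality (2) underlies the copositive formulation of the StQP by Bomze et al. (2000). The use of (3) on a squared linear constraint is familiar from Burer (2009).

The closest earlier work is the original proof by Bomze et al. (2022). It first removes the bilinear terms from the objective. It then invokes Burer's convex-hull description, projects the lifted feasible set onto first-stage and second-stage coordinates, and studies extreme points in an intermediate relaxation. Finally, it restores the bilinear terms by means of a rank-one decomposition.

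Two ideas used below come from that proof: the sum of the entries of each lifted second-stage matrix is determined by the first stage, and a recourse decision can be obtained by scaling a minimizer of (1). Our simplification is to form one aggregated matrix, common to all scenarios, and to apply (2) to it. This replaces all the steps just listed.

Gabl (2023) studied the relaxation through a cone of completable matrices. He also showed that classical completely positive completion theorems do not in general cover its sparsity pattern. Gabl (2025) obtained conditional exactness for a broader class of problems with general ground cones, and deduced completion results from it. We treat only the simplex setting and use none of these results.

## 3. Tightness of the scalable copositive bound

### 3.1. Problem formulation

Let $A$ and $C_s$ be symmetric matrices of orders $n_1$ and $n_2$, and let $B_s\in\mathbb R^{n_1\times n_2}$, $a\in\mathbb R^{n_1}$ and $c_s\in\mathbb R^{n_2}$, for $s\in[1:S]$. No convexity is assumed. With the scenario probabilities absorbed into the data, the scenario problem is

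$$
(P)\qquad
\begin{aligned}
\min\quad & x^\top Ax+2a^\top x+\sum_{s=1}^S\left(2x^\top B_sy_s+y_s^\top C_sy_s+2c_s^\top y_s\right)\\
\text{s.t.}\quad & e^\top x+e^\top y_s=1,\quad x\in\mathbb R^{n_1}_+,\quad y_s\in\mathbb R^{n_2}_+,\qquad s\in[1:S].
\end{aligned}
$$

Its scalable relaxation is

$$
(R)\qquad
\begin{aligned}
\min\quad & A\bullet X+2a^\top x+\sum_{s=1}^S\left(2B_s^\top\bullet Z_s+C_s\bullet Y_s+2c_s^\top y_s\right)\\
\text{s.t.}\quad & e^\top x+e^\top y_s=1, && s\in[1:S],\\
& E\bullet X+2E\bullet Z_s+E\bullet Y_s=1, && s\in[1:S],\\
& M_s:=\begin{pmatrix}1&x^\top&y_s^\top\\ x&X&Z_s^\top\\ y_s&Z_s&Y_s\end{pmatrix}\in\mathcal{CPP}_{n_1+n_2+1}, && s\in[1:S].
\end{aligned}
$$

These are problems (17) and (18) of Bomze et al. (2022). As in their proof, the quadratic second-stage term is $y_s^\top C_sy_s$, and $Z_s$ stands for $y_sx^\top$. We transpose $B_s$ in $(R)$ so that the dimensions match.

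### 3.2. The theorem and its proof

The following is Theorem 5 of Bomze et al. (2022), with a formula for the optimal value added.

**Theorem 1.** *We always have $\operatorname{val}(R)\le\operatorname{val}(P)$. If $c_s=o$ and $B_s=b_se^\top$ with $b_s\in\mathbb R^{n_1}$ for all $s\in[1:S]$, then*

$$
\operatorname{val}(R)=\operatorname{val}(P)=\mu(Q),
$$

*where*

$$
Q:=\begin{pmatrix}A+ae^\top+ea^\top& a+b\\ (a+b)^\top&\gamma\end{pmatrix},\qquad b:=\sum_{s=1}^S b_s,\qquad \gamma:=\sum_{s=1}^S\mu(C_s).
$$

**Proof.** A feasible point of $(P)$ gives a feasible point of $(R)$ with the same value, via $X=xx^\top$, $Z_s=y_sx^\top$ and $Y_s=y_sy_s^\top$. Hence $\operatorname{val}(R)\le\operatorname{val}(P)$. Now assume the conditions on $c_s$ and $B_s$.

Let $(x,t)\in\Delta^{n_1+1}$ attain $\mu(Q)$, and let $u_s\in\Delta^{n_2}$ attain $\mu(C_s)$. Then $(x,tu_1,\dots,tu_S)$ is feasible for $(P)$, with value

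$$
x^\top Ax+2(a^\top x)(e^\top x+t)+2t\,b^\top x+\gamma t^2=\mu(Q).
$$

Hence $\operatorname{val}(P)\le\mu(Q)$.

It remains to show that every feasible point of $(R)$ has value at least $\mu(Q)$. For $h:=(-1,e^\top,e^\top)^\top$, the linear constraints give $h^\top M_sh=1-2+1=0$, so $M_sh=o$ by (3). The middle block row of this equation and the second constraint of $(R)$ show that

$$
w:=Z_s^\top e=x-Xe\qquad\text{and}\qquad \tau:=E\bullet Y_s=1-E\bullet X-2e^\top w
$$

do not depend on $s$. Summing the second-stage coordinates of any block therefore yields the same matrix,

$$
N:=\begin{pmatrix}X&w\\ w^\top&\tau\end{pmatrix}=KM_sK^\top,\qquad K:=\begin{pmatrix}o&I&O\\ 0&o^\top&e^\top\end{pmatrix},
$$

and $E\bullet N=1$. This matrix is completely positive because $K$ is nonnegative, and $Y_s$ is completely positive as a principal submatrix of $M_s$. Substitute $x=Xe+w$ and $B_s^\top\bullet Z_s=b_s^\top w$ into the objective of $(R)$. Applying (2) to each $Y_s$, and then to $N$, we obtain

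$$
A\bullet X+2a^\top(Xe+w)+2b^\top w+\sum_{s=1}^S C_s\bullet Y_s\ \ge\ Q\bullet N\ \ge\ \mu(Q).\qquad\square
$$

Under the hypotheses of the theorem, the proof also shows how to solve $(P)$: solve $S$ independent StQPs of order $n_2$, and then one StQP of order $n_1+1$.

## 4. Consequences and limitations

### 4.1. Doubly nonnegative bounds

In computations, $\mathcal{CPP}$ is replaced by $\mathcal{DNN}$. These cones coincide for matrices of order at most four (Maxfield & Minc, 1962). Applied directly to the blocks $M_s$, this fact covers only $n_1+n_2\le3$. The proof above gives a larger range.

**Corollary 2.** *Suppose that $c_s=o$ and $B_s=b_se^\top$ for all $s\in[1:S]$, and that $n_1\le3$ and $n_2\le4$. Then $(R)$ with $\mathcal{DNN}$ in place of $\mathcal{CPP}$ has optimal value $\operatorname{val}(P)$, for every $S$.*

**Proof.** Enlarging the cone keeps the value at most $\operatorname{val}(P)=\mu(Q)$. The last part of the proof of Theorem 1 needs only that each $M_s$ is positive-semidefinite and that $Y_s$ and $N$ are completely positive. If $M_s$ is doubly nonnegative, then so are $Y_s$ and $N=KM_sK^\top$. Their orders are at most four, so they are completely positive. $\square$

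### 4.2. Bounding the gap for general data

For arbitrary data, let $b_s^-$ and $b_s^+$ be the vectors of row minima and row maxima of $B_s+ec_s^\top$. Put

$$
\delta:=\max_{i\in[1:n_1]}\ \sum_{s=1}^S\,(b_s^+-b_s^-)_i .
$$

**Corollary 3.** *For all data, $0\le\operatorname{val}(P)-\operatorname{val}(R)\le\delta/2$.*

**Proof.** Replace $(B_s,C_s,c_s)$ by $(B_s+ec_s^\top,\ C_s+ec_s^\top+c_se^\top,\ o)$. This changes neither objective on its feasible set. For $(P)$ the reason is $e^\top x+e^\top y_s=1$. For $(R)$ it is $y_s=Z_se+Y_se$, the last block row of $M_sh=o$, an equation derived from the constraints alone.

All variables are nonnegative. So replacing the new coupling matrices by $b_s^-e^\top$ cannot increase either objective, and replacing them by $b_s^+e^\top$ cannot decrease either. Let $Q^-$ and $Q^+$ be the matrices of Theorem 1 for these two instances. Then

$$
\mu(Q^-)\le\operatorname{val}(R)\le\operatorname{val}(P)\le\mu(Q^+).
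$$

Evaluating the quadratic form of $Q^+$ at a point $(x,t)$ attaining $\mu(Q^-)$ gives

$$
\mu(Q^+)-\mu(Q^-)\le 2t\sum_{s=1}^S(b_s^+-b_s^-)^\top x\le 2t(1-t)\,\delta\le\delta/2.\qquad\square
$$

### 4.3. An instance with a positive gap

**Example 4.** Let $n_1=1$ and $n_2=S=2$. Write $t=1-x$ and $\rho=x-\tfrac32t$, and consider

$$
f=\rho^2+t^2+\sum_{s=1}^2(x-st)(y_{s1}-y_{s2}).
$$

Here $\rho^2+t^2=\tfrac{29}4x^2-\tfrac{19}2x+\tfrac{13}4$. We include the constant $\tfrac{13}{4}$ in both objectives, which does not affect the gap. Put $d=(1,-1)^\top$ and $D=\operatorname{Diag}(1,-1)$. Since $t=y_{s1}+y_{s2}$ on the feasible set, the second-stage terms are represented by either of the choices

$$
(B_s,C_s,c_s)=\left(\tfrac12d^\top,\,-sD,\,o\right)\qquad\text{or}\qquad (B_s,C_s,c_s)=\left(O,\,-(1+s)D,\,\tfrac12d\right).
$$

The first violates only the hypothesis on $B_s$, and the second only the hypothesis on $c_s$.

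At every feasible point, $|y_{s1}-y_{s2}|\le t$ and $|x-t|+|x-2t|=\max\{t,2|\rho|\}$. Hence

$$
f\ \ge\ \rho^2+t^2-t\max\{t,2|\rho|\}=\min\{\rho^2,(|\rho|-t)^2\}\ \ge\ 0 .
$$

For the relaxation, take

$$
M_1=\tfrac1{28}\left(v_1v_1^\top+3v_2v_2^\top\right),\qquad M_2=\tfrac1{28}\left(3v_3v_3^\top+v_4v_4^\top\right),
$$

where

$$
v_1=(1,0,1,0)^\top,\quad v_2=(3,2,0,1)^\top,\quad v_3=(2,1,1,0)^\top,\quad v_4=(4,3,0,1)^\top.
$$

Both matrices have upper left entry $1$, and both have $x=18/28$ and $X=12/28$. Every $v_i$ is nonnegative and orthogonal to $h$, so this point is feasible for $(R)$. The first stage contributes $7/28$ to the objective. Each scenario contributes $-4/28$, for either choice of data. Thus $\operatorname{val}(R)\le-1/28<0\le\operatorname{val}(P)$.

## 5. Conclusions

When $c_s=o$ and $B_s=b_se^\top$, the scalable copositive bound is tight because all its blocks aggregate to the same feasible matrix for the conic form of a single StQP. This observation gives an elementary proof of the theorem of Bomze et al. (2022). Under the same hypotheses it gives tightness of the doubly nonnegative bound for $n_1\le3$ and $n_2\le4$. For general data a gap can occur, and Corollary 3 bounds it in terms of the variation within the rows of $B_s+ec_s^\top$.
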